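# What a Dynamic Threshold Buys: Optimal Error Rates for Semi-Supervised Learning with Loss Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash (Xu et al., 2021) trains on a pseudo-labeled example only when its loss is below a threshold, and lowers that threshold during training. We determine how much such a rule can gain when the model produces its own pseudo labels. Suppose that a fraction $\alpha$ of the augmented pairs join different classes, and that each class has expansion $\phi$. For the squared consistency loss, the best worst-case classification error is of order $\alpha/\phi^2$ with a fixed threshold, $\alpha/\phi^{3/2}$ with a decreasing threshold, and $\alpha/\phi$ with a threshold that may also rise. The first two lower bounds hold even if the thresholds and the stopping time are chosen using the true labels. The third holds for every method with the same inputs. A harmonic schedule is optimal among decreasing ones, whereas geometric decay already fails when $\alpha$ is of order $\phi^2\log(1/\phi)$.

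## 1 Introduction

Many semi-supervised learning (SSL) methods use the prediction on one augmented view of an example as the target for another view. Some of these targets are wrong, so a threshold decides which ones to keep. FixMatch (Sohn et al., 2020) holds its threshold constant. Dash (Xu et al., 2021) thresholds the loss, tightens the threshold geometrically, and reports better accuracy.

The analysis of Dash does not explain this improvement. It draws pseudo-labeled examples from a mixture that is fixed in advance, and it gives no lower bound for a constant threshold. When the model generates its own targets, a large loss has two possible causes. The augmentation may have changed the class, in which case the pair should be rejected. Or the model may be wrong on one view, in which case this pair is needed to correct it. A schedule must balance the two without telling them apart.

<p align="center"><b>How much accuracy can a threshold schedule gain over a fixed threshold, and which schedule gains the most?</b></p>

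We answer this question up to constant factors under an expansion assumption. Let $\alpha$ be the fraction of pairs whose views have different labels, and let $\phi$ be the expansion within classes. Training starts from a model that favors the right label on average in each class. The optimal errors, capped at a constant, are as follows.

| Allowed thresholds | Optimal worst-case error | Attained by |
|---|---|---|
| fixed | $\Theta(\alpha/\phi^{2})$ | a loose threshold with early stopping |
| non-increasing | $\Theta(\alpha/\phi^{3/2})$ | harmonic decay, $\rho_t\propto 1/t$ |
| arbitrary | $\Theta(\alpha/\phi)$ | independent heavy-tailed thresholds |

The middle row is the main result. A decreasing threshold improves on every fixed threshold by a factor $\phi^{-1/2}$, and it falls short of the unrestricted optimum by the same factor. We also show that the harmonic shape is forced. A decreasing schedule that dips well below $1/(\phi t)$ can fail even when no pair is wrong.

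## 2 Related Work

Threshold schedules also appear in FlexMatch (Zhang et al., 2021) and FreeMatch (Wang et al., 2023). Self-training has been analyzed in mixture models by Oymak and Gulcu (2020), who include an acceptance threshold, and by Frei et al. (2022). Selection by small loss has been studied for a given set of corrupted examples (Shen and Sanghavi, 2019; Shah et al., 2020; Haddock et al., 2026). We know of no earlier matching bounds that separate fixed, decreasing and arbitrary thresholds.

Expansion was introduced for co-training by Balcan et al. (2004) and used for pseudo labeling by Wei et al. (2021) and Lang et al. (2024). The two outer rates in our table have precedents. Spectral methods lose the square of the expansion through Cheeger's inequality (HaoChen et al., 2021). This loss is avoided by global minimizers of a consistency objective (Wei et al., 2021), and by flow and total variation methods (Andersen and Lang, 2008; Szlam and Bresson, 2010). Our random threshold imitates the latter, since its expected update is a truncated form of the gradient of Huber's (1964) loss. Lemma 1 adapts the standard co-area proof of Cheeger's inequality.

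On a finite graph with an unrestricted model, our update is a bounded-confidence dynamic (Hegselmann and Krause, 2002). Morărescu and Girard (2011) let the confidence bound decay geometrically in order to detect communities. The update descends the truncated quadratic energy of Blake and Zisserman (1987). Our main lower bound was suggested by the theory of brittle fracture (Griffith, 1921). To our knowledge, the harmonic schedule's guarantee and the exponent $3/2$ are new.

## 3 Preliminary and Background

### 3.1 Problem Setting

Each input $x$ has a label $y(x)\in\{1,\dots,K\}$, and $C_k=\{x:y(x)=k\}$. An unlabeled example yields a pair of views $(x,x')\sim M$. We take $M$ to be symmetric, which can be arranged by swapping the views at random, and write $\pi$ for its marginal. A pair is *wrong* if $y(x)\ne y(x')$. We assume

$$M\big(y(x)\neq y(x')\big)\le\alpha ,$$

with no other restriction on the wrong pairs.

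A model is a function $f$ with values in $\mathbb R^K$ whose coordinates lie in a closed subspace $\mathcal F\subseteq L^2(\pi)$. Examples are linear models on fixed features and the whole space $L^2(\pi)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2(\pi)$ norm and inner product, and $\Pi$ for the orthogonal projection onto $\mathcal F^K$. The error $\operatorname{err}(f)$ is the probability under $\pi$ that $y(x)$ is not the unique largest coordinate of $f(x)$. For any function $v$, put $\partial v(x,x')=v(x)-v(x')$.

### 3.2 Dash: An SSL Algorithm with Geometric Thresholding

Dash trains an initial model $f_0$ on labeled data and then takes gradient steps on selected unlabeled data. We apply its selection rule to the squared consistency loss (Laine and Aila, 2017), with $f_t(x')$ as the pseudo label of $x$. The loss and the selection indicator of a pair are

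$$\ell_t=|\partial f_t|^2,\qquad s_t=\mathbf 1\{\ell_t\le\rho_t\}.$$

The update is

$$f_{t+1}=f_t-\eta_t g_t+\zeta_t,\qquad g_t=\Pi\Big(x\mapsto \mathbb E_M[\,s_t\,\partial f_t\mid x\,]\Big). \tag{1}$$

Here $\eta_t\in(0,1/2]$, and $\zeta_t\in\mathcal F^K$ is a sampling or fitting error. Equivalently, the next model is a least-squares fit to the target $f_t(x)+\eta_ts_t(f_t(x')-f_t(x))$. The schedule analyzed by Xu et al. (2021) has the form $\rho_t=\rho_0\gamma^{-t}$.

## 4 Harmonic Dash and Random Dash: SSL Algorithms with Optimal Thresholding

We first explain the schedules informally. Correcting the initial mistakes takes about $\phi^{-2}$ steps. After $t$ steps the selected loss is about $1/t$. Rejecting all pairs across a bottleneck of mass $\phi$ costs $\phi\rho_t$ in truncated loss. To keep the classes connected, we therefore need $\rho_t\gtrsim1/(\phi t)$.

A selected wrong pair pulls on the model with strength at most $\sqrt{\rho_t}$. Along the lowest safe schedule, the total pull is

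$$\alpha\sum_{t\le\phi^{-2}}(\phi t)^{-1/2}\asymp\alpha\phi^{-3/2}.$$

A threshold that may rise can reconnect a class later, so it can stay much lower most of the time.

> **Algorithm 1.**
> **Input:** an initial model $f_0$, the expansion $\phi$, and a parameter $\kappa\in(0,1)$. Set $T=\lceil1/(\kappa\phi)\rceil$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set the threshold by the chosen rule.
>    - Fixed: $\rho_t=1/\kappa$.
>    - Harmonic: $\rho_t=1/(\kappa(t+1))$.
>    - Random: $\rho_t=\min\{\phi^2/U_t^2,\,1/\kappa\}$, with a fresh $U_t$ uniform on $(0,1)$.
> 2. Apply (1) with $\eta_t=1/2$.
>
> **Output:** $f_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,T-1\}$.

## 5 Convergence Result

We use two assumptions, with parameters $p,\phi,\Delta\in(0,1]$.

**Assumption 1.** Every class has $\pi(C_k)\ge p$. Every $S\subseteq C_k$ with $\pi(S)\le\pi(C_k)/2$ satisfies
$$M\big(S\times(C_k\setminus S)\big)\ge\phi\,\pi(S).$$

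**Assumption 2.** The indicators $\mathbf 1_{C_k}$ belong to $\mathcal F$. The initial model has $\|f_0\|\le1$ and
$$\mathbb E_\pi\big[(f_0)_k-(f_0)_j\mid C_k\big]\ge\Delta\qquad\text{for all }j\ne k.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There is $c>0$, depending only on $p,\Delta,\delta$, with the following property. For $\epsilon\in(0,1)$, run Algorithm 1 with $\kappa=c\phi\epsilon$, and suppose that $\mathbb E\|\zeta_t\|^2\le c/T^2$ for all $t$. Then $\operatorname{err}(f_\tau)\le\epsilon$ with probability at least $1-\delta$ in each of these cases:*

- *(a) the threshold is fixed and $\alpha\le c^2\phi^2\epsilon$;*
- *(b) the threshold is harmonic and $\alpha\le c^2\phi^{3/2}\epsilon$;*
- *(c) the threshold is random and $\alpha\le c^2\phi\epsilon$.*

The proof is in Appendix A.

**Remark.** The errors $\zeta_t$ may be biased. With $\mathcal F=L^2(\pi)$, the theorem therefore covers any learner, including a neural network, that fits the regression function of the targets accurately enough.

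If $\mathcal F$ has dimension $d$, ordinary mini-batch SGD in an orthonormal basis has $\mathbb E\|\zeta_t\|^2\le d/(\kappa n)$ with batches of $n$ pairs. Hence $d\cdot\operatorname{poly}(1/\phi,1/\epsilon)$ unlabeled pairs suffice. Estimating the basis coefficients of the one-hot label function from $n'$ labeled examples gives mean squared error at most $d/n'$. After rescaling, $O(d)$ labels thus provide $f_0$, independently of $\phi$ and $\epsilon$.

## 6 Lower Bounds

In this section, an *instance* has a finite input space and two classes. It satisfies Assumptions 1 and 2 with $p=1/5$, $\Delta=1/4$ and $\mathcal F=L^2(\pi)$. Updates are exact, so $\zeta_t=0$. The constants $c,C,\phi_0>0$ are absolute.

**Theorem 2.** *Let $\phi\le\phi_0$ and $\alpha\in(0,1)$.*

- *(a) There is an instance on which every constant threshold, with any step sizes in $(0,1/2]$, gives $\operatorname{err}(f_t)\ge c\min\{1,\alpha/\phi^2\}$ for all $t$.*
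- *(b) There is an instance on which every non-increasing sequence of thresholds, with any step sizes in $(0,1/2]$, gives $\operatorname{err}(f_t)\ge c\min\{1,\alpha/\phi^{3/2}\}$ for all $t$.*
- *(c) There are two instances with the same $M$ and $f_0$ such that every classifier has error at least $c\min\{1,\alpha/\phi\}$ on one of them.*

**Remark.** In (a) and (b), one instance defeats all the schedules at all times. Randomizing the schedule, or tuning it and the stopping time on true labels, cannot help. Theorems 1 and 2 together give the table in Section 1.

The next theorem concerns the shape of a decreasing schedule.

**Theorem 3.** *Let $\phi\le\phi_0$ and $\eta_t=1/2$.*

- *(a) Suppose that $(\rho_t)$ is non-increasing and $\rho_n\le c/(1+\phi n)$ for some $n\le c/\phi^2$. Then on some instance with no wrong pairs, $\operatorname{err}(f_t)\ge1/100$ for all $t$.*
- *(b) Suppose that $\rho_t=\rho_0\gamma^{-t}$ with $\gamma\ge1$, and $\alpha\ge C\phi^2\log(1/\phi)$. Then on some instance, $\operatorname{err}(f_t)\ge1/100$ for all $t$.*

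**Remark.** At $\alpha=C\phi^2\log(1/\phi)$, every geometric schedule has constant worst-case error. The harmonic schedule has error $O(\sqrt\phi\log(1/\phi))$.

Both theorems are proved in Appendix B.

## 7 Conclusion

With self-generated pseudo labels, the threshold schedule determines the exponent of the expansion in the error. The exponent is $2$ for fixed thresholds, $3/2$ for decreasing thresholds and $1$ for arbitrary thresholds.

The results concern soft pseudo labels and the squared loss. They do not cover the sharpened cross-entropy used in the experiments of Xu et al. (2021), and we have not optimized the sample size. It remains open how many increases of the threshold are needed to pass from exponent $3/2$ to exponent $1$.

## A Proof of Theorem 1

We first show that a model is accurate if it is nearly consistent and has correct class averages. We then verify both properties for the output.

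### A.1 Properties of Nearly Consistent Models

Define
$$\Psi(f)=\mathbb E_M\min\Big\{\frac{|\partial f|^2}{\phi^2},\ \frac{|\partial f|}{\phi},\ \frac1\phi\Big\}.$$

**Lemma 1.** *Suppose that $\mathbb E_\pi[(f)_k-(f)_j\mid C_k]\ge\Delta/2$ for all $j\ne k$. Then $\operatorname{err}(f)\le C_1(1+\|f\|^2)\Psi(f)$, where $C_1$ depends only on $p$ and $\Delta$.*

*Proof.* Fix $j\neq k$ and work on $C_k$. Let $h=(f)_k-(f)_j$, let $\bar h$ be a median of $h$, and put $\theta=\Delta/8$. Define $u=\min\{(h-\bar h)_+/\theta,1\}$. Its support has mass at most $\pi(C_k)/2$. Integrating Assumption 1 over the level sets of $u^2$ gives
$$2\phi\int_{C_k}u^2\,d\pi\le\int_{C_k\times C_k}|u(x)^2-u(x')^2|\,dM .$$

Put $\xi=|\partial h|/\theta$, so that $|\partial u|\le\xi$. The integrand on the right is at most $1$ and at most $2\xi$. It is also at most
$$\xi\,\big(u(x)+u(x')\big)\le\frac{\xi^2}{\phi}+\frac\phi2\big(u(x)^2+u(x')^2\big).$$
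The last term integrates to at most $\phi\int_{C_k}u^2d\pi$. Since $|\partial h|\le\sqrt2|\partial f|$, we obtain
$$\pi\big(C_k\cap\{h\ge\bar h+\theta\}\big)\le\mathbb E_M\min\{\xi^2/\phi^2,\,2\xi/\phi,\,1/\phi\}\le4\Psi(f)/\theta^2. \tag{2}$$
The same bound holds for $C_k\cap\{h\le\bar h-\theta\}$.

If $\bar h\ge\theta$, it follows that $\pi(C_k\cap\{h\le0\})\le4\Psi(f)/\theta^2$.

If $\bar h<\theta$, let $S=C_k\cap\{h\ge2\theta\}$. The mean of $h$ is at least $4\theta$, so $\int_Sh\,d\pi\ge2\theta p$. By Cauchy–Schwarz, $\pi(S)\ge2\theta^2p^2/\|f\|^2$. Together with (2), this gives $1\le2\|f\|^2\Psi(f)/(\theta^4p^2)$, and the claim holds because $\operatorname{err}(f)\le1$.

Summing over the at most $p^{-2}$ pairs $(k,j)$ finishes the proof. ∎

### A.2 Analysis of the Iterations

Assume $c\le1/144$. The symbol $\mathbb E$ without a subscript averages over the run. Define the selected loss and the pull of the wrong pairs by
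$$D_t=\mathbb E_M[s_t\ell_t],\qquad R_t=\mathbb E_M\big[s_t\,|\partial f_t|\,\mathbf 1\{y(x)\ne y(x')\}\big].$$
Symmetry of $M$ and Jensen's inequality give
$$\langle v,g_t\rangle=\tfrac12\mathbb E_M[s_t\,\partial v\cdot\partial f_t]\quad\text{for }v\in\mathcal F^K,\qquad\|g_t\|^2\le D_t. \tag{3}$$

**Lemma 2.** *For any thresholds, every $t\le T$ and every class $k$,*
$$\mathbb E\|f_t\|^2\le2,\qquad\sum_{i<T}\mathbb ED_i\le5,\qquad\mathbb E\Big|\int_{C_k}(f_t-f_0)\,d\pi\Big|\le\frac14\sum_{i<T}\mathbb ER_i+\sqrt c .$$

*Proof.* By (3), $\|f_t-g_t/2\|^2\le\|f_t\|^2-D_t/4$. Each $\zeta_t$ has root mean square norm at most $\sqrt c/T$. The triangle inequality therefore gives $(\mathbb E\|f_t\|^2)^{1/2}\le1+\sqrt c\le\sqrt2$. Consequently
$$\mathbb E\|f_{t+1}\|^2\le\mathbb E\|f_t\|^2-\mathbb ED_t/4+3\sqrt c/T,$$
and summing proves the second bound.

For the third, apply (3) with $v$ equal to $\mathbf 1_{C_k}$ times a unit vector. Since $\partial\mathbf 1_{C_k}$ vanishes except on wrong pairs, $|\int_{C_k}g_t\,d\pi|\le R_t/2$. Now sum (1). ∎

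The next lemma shows that the harmonic threshold rejects few pairs, even though it keeps shrinking.

**Lemma 3.** *For the harmonic threshold, $\mathbb E\,M(s_t=0)\le10\kappa$ for all $t<T$.*

*Proof.* Consider
$$\Phi_t=\mathbb E_M\min\{\ell_t/\rho_t,1\}=D_t/\rho_t+M(s_t=0).$$
Put $v=f_{t+1}-f_t=-g_t/2+\zeta_t$. By (3) and $\mathbb E_M|\partial v|^2\le4\|v\|^2$,
$$\mathbb E_M[s_t\ell_{t+1}]\le D_t+4\langle v,g_t\rangle+4\|v\|^2=D_t-\|g_t\|^2+4\|\zeta_t\|^2 .$$
In $\Phi_{t+1}$, bound the minimum by its first argument where $s_t=1$ and by its second where $s_t=0$. Since $1/\rho_{t+1}-1/\rho_t=\kappa$,
$$\Phi_{t+1}\le\frac{D_t+4\|\zeta_t\|^2}{\rho_{t+1}}+M(s_t=0)\le\Phi_t+\kappa D_t+4\kappa T\|\zeta_t\|^2\qquad(t+1<T).$$
Also $\Phi_0\le\kappa\,\mathbb E_M\ell_0\le4\kappa$. Lemma 2 now gives $\mathbb E\Phi_t\le4\kappa+5\kappa+4c\kappa\le10\kappa$. ∎

*Proof of Theorem 1.* We begin with consistency. By Markov's inequality and Lemma 2, $\mathbb E\,M(\ell_t>1/\kappa)\le8\kappa$. For the fixed and harmonic thresholds,
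$$\Psi(f_t)\le D_t/\phi^2+M(s_t=0)/\phi .$$
The random threshold selects a pair with $\ell_t\le1/\kappa$ with probability $\min\{1,\phi/|\partial f_t|\}$. Hence
$$\Psi(f_t)\le\mathbb E[D_t\mid f_t]/\phi^2+M(\ell_t>1/\kappa)/\phi .$$
In all three cases, Lemmas 2 and 3 give
$$\mathbb E\Psi(f_\tau)\le\frac5{\phi^2T}+\frac{10\kappa}\phi\le15c\epsilon .$$

Next we bound $\sum_{t<T}\mathbb ER_t$, using $T\le2/(c\phi^2\epsilon)$.

- In case (a), $R_t\le\sqrt{\alpha D_t}$. The sum is at most $\sqrt{5\alpha T}\le\sqrt{10c}$.
- In case (b), $R_t\le\alpha\sqrt{\rho_t}$. The sum is at most $2\alpha\sqrt{T/\kappa}\le3c$.
- In case (c), $\mathbb E[R_t\mid f_t]\le\alpha\phi$. The sum is at most $\alpha\phi T\le2c$.

Thus $\mathbb E|\int_{C_k}(f_\tau-f_0)d\pi|\le2\sqrt c$ for each $k$. By Markov's inequality, with probability at least $1-\delta$,
$$\|f_\tau\|^2\le\frac6\delta,\qquad\Psi(f_\tau)\le\frac{45c\epsilon}\delta,\qquad\sum_k\Big|\int_{C_k}(f_\tau-f_0)\,d\pi\Big|\le\frac{6K\sqrt c}\delta .$$
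For small $c$ the last quantity is at most $p\Delta/4$, so $f_\tau$ satisfies the hypothesis of Lemma 1. Decreasing $c$ further gives $\operatorname{err}(f_\tau)\le\epsilon$. ∎

## B Proofs of Theorems 2 and 3

The hard instance has a misclassified point $W$. A light wrong edge ties it to the other class. Its own class is reached through a long path followed by many thin rungs. The rungs together are heavy, but the loss concentrates on the first few. Any threshold low enough to reject the wrong edge also rejects the rungs, one after another.

### B.1 Properties of the Hard Instance

Let $\mu\le10^{-4}$ be an absolute constant, fixed after Lemma 6. Put $L_0=\lfloor\mu/(1.2\cdot10^7\phi)\rfloor$, and take $\phi_0$ small enough that $L_0\ge\mu^{-2}$. The parameters are a mass $m\le1/100$, an integer $L\in[6400,L_0]$, and weights
$$w=2\cdot10^6\phi m,\qquad b=10^{-6}w/L,\qquad a\in[0,w].$$

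The points are $A$, $B$ and a path $W=v_0,v_1,\dots,v_{2L}$, with masses
$$\pi(B)=\tfrac45,\qquad\pi(W)=m,\qquad\pi(v_i)=\frac{\mu m}{2L}\ \ (i\ge1),\qquad\pi(A)=\tfrac15-(1+\mu)m .$$
Class 2 is $\{B\}$, and class 1 is everything else. An edge of weight $\omega$ means $M(x,x')=M(x',x)=\omega$. There are three kinds:

- the *wrong edge* $BW$, of weight $a$, which is absent if $a=0$;
- the *rails* $v_{i-1}v_i$ for $1\le i\le2L$, of weight $w$;
- the *rungs* $v_iA$ for $L<i\le2L$, of weight $b$.

The remaining mass lies on the diagonal. This is possible because $\pi(v_i)\ge3w$ and $m\ge100(a+w)$. The wrong pairs have mass $2a$.

Assumption 1 holds. A nonempty subset of class 1 with at most half its mass avoids $A$, and so has mass at most $2m$. It cuts a rail or all the rungs, so its boundary is at least $Lb=2\phi m$.

We write $f_t=(1-z_t,z_t)$ and use two initial models. Both have $z_0(B)=1$ and $z_0(A)=0$:
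$$\text{the step: }\ z_0(v_i)=\mathbf 1\{i<L\},\qquad\text{the ramp: }\ z_0(v_i)=(1-i/L)_+ .$$
Both satisfy Assumption 2. The error is at least $m$ whenever $z_t(W)\ge1/2$.

An edge is selected when $|\partial z_t|\le r_t:=\sqrt{\rho_t/2}$. The *current* from $x$ to $x'$ is $M(x,x')(z_t(x)-z_t(x'))$ if the edge is selected, and zero otherwise. Let $N_t(x)$ be the net current out of $x$, and put $G_t=N_t/\pi$. Then (1) reads $z_{t+1}=z_t-\eta_tG_t$. Summing over unordered edges with weights $\omega$, define
$$\mathcal E_t=\sum_{\text{selected}}\omega(\partial z_t)^2=\langle z_t,G_t\rangle,\qquad H_t=\sum\omega\min\{(\partial z_t)^2,r_t^2\}.$$

We use three facts.

**(F1)** Each step applies a Markov matrix that is reversible with respect to $\pi$. Hence $z_t$ stays between the extreme values of $z_0$, and $\sum\pi z_t$ is conserved. In particular $z_t(B)\ge3/4$. Also, $z_t(W)$ changes by at most $0.01$ per step.

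**(F2)** If $z_t(A)\ge0.55$ and $z_t(W)\ge0.55$ at some time, then $z(W)>1/2$ from then on. Indeed, $\sum\pi(0.55-z)_+$ is at most $\mu m$ at that time. By (F1) and Jensen's inequality, it never increases.

**(F3)** For the ramp and non-increasing thresholds,
$$\mathcal E_t\le H_t\le\frac wL,\qquad\sum_t\eta_t\|G_t\|^2\le\frac wL .$$
To see this, sum over the edges selected at time $t$:
$$\sum\omega(\partial z_{t+1})^2\le\mathcal E_t-2\eta_t\|G_t\|^2+2\eta_t^2\|G_t\|^2\le\mathcal E_t-\eta_t\|G_t\|^2 .$$
Each other edge contributes at most $\omega r_{t+1}^2\le\omega r_t^2$ to $H_{t+1}$. So $H_{t+1}\le H_t-\eta_t\|G_t\|^2$. Finally, $H_0\le w/L$.

### B.2 Analysis of the Iterations

While the threshold is high, the wrong edge holds $W$ close to $B$.

**Lemma 4.** *Start from the step or the ramp, with $a>0$. Suppose that at all times before $t$, every rail is selected and the threshold $r$ is at least $2w/(aL)$. Then $|z_t(B)-z_t(W)|\le2w/(aL)$.*

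*Proof.* Write $\omega_0=a$ and $\omega_i=w$ for $i\ge1$. For $0\le i\le L$, define
$$F_0=\frac{2w}L,\qquad F_i=F_0\Big(1-\sum_{j<i}\frac{\pi(v_j)}{\pi(B)}\Big),\qquad\beta_i=\sum_{j=0}^i\frac{F_j}{\omega_j}.$$
Then $F_i\ge w/L$, so $\beta_i\ge i/L$. Also $\beta_0=2w/(aL)$.

Let $S_i=z(B)-z(v_i)$, and set $S_{-1}=\beta_{-1}=0$. We show by induction on time that $|S_i|\le\beta_i$ for $0\le i\le L$. This holds initially. It always holds for $i=L$, because $\beta_L\ge1$.

Suppose it holds at some time before $t$. Then the wrong edge is selected. For $0\le i<L$, the next value of $S_i$ is
$$S_i+\frac{\eta}{\pi(v_i)}\big[\omega_{i+1}(S_{i+1}-S_i)+\omega_i(S_{i-1}-S_i)\big]-\frac{\eta aS_0}{\pi(B)} .$$
The first two terms form a convex combination of $S_{i-1},S_i,S_{i+1}$. The absolute value is therefore at most
$$\beta_i+\frac{\eta(F_{i+1}-F_i)}{\pi(v_i)}+\frac{\eta F_0}{\pi(B)}=\beta_i .\qquad∎$$

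Correcting $W$ requires a definite amount of selected loss.

**Lemma 5.** *Start from the ramp, and suppose that $z_t(W)<1/2$ at some time. Then there are $t_1<t_2$ such that $0.6<z_t(W)\le0.71$ and $z_t(A)<0.55$ for $t_1\le t<t_2$, and*
$$\sum_{t_1\le t<t_2}\eta_t\mathcal E_t\ge m/250 .$$

*Proof.* Let $t_2$ be the first time with $z(W)\le0.6$, and let $t_1$ be the last earlier time with $z(W)\ge0.7$. On $[t_1,t_2]$ we have $z(W)\in[0.59,0.71]$ by (F1), and so $z(A)<0.55$ by (F2).

Compare the terms of $V=\sum\pi(z-0.6)^2$ at times $t_1$ and $t_2$.

- The term of $W$ falls by at least $0.0099m$.
- The value $z(B)$ does not increase and stays at least $3/4$, so its term does not increase.
- By conservation, $\pi(A)z(A)$ grows by at least $0.1m-\mu m>0$. As $z(A)<0.55$, its term does not increase.
- The remaining terms grow by at most $\mu m$ in total.

Thus $V$ falls by at least $0.009m$. Step $t$ lowers $V$ by $2\eta_t\mathcal E_t-\eta_t^2\|G_t\|^2\le2\eta_t\mathcal E_t$, which gives the claim. ∎

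Once the threshold is low, the graph cannot carry a steady current from $W$ to $A$. Put $T_L=\mu mL/w$.

**Lemma 6.** *Start from the ramp with non-increasing thresholds, and let $a=0$ or $a\ge w/(\mu L)$. Suppose that $r_t<2/\sqrt L$ and $z_t(W)-z_t(A)\ge1/20$. Then*
$$\mathcal E_t\le C_2T_L\|G_t\|^2,$$
*where $C_2$ is an absolute constant that does not depend on $\mu$.*

*Proof.* Drop the index $t$, and put $Z=\sum_{i=1}^{2L}|N(v_i)|$. By Cauchy–Schwarz, $Z^2\le\mu m\|G\|^2$, that is,
$$\frac LwZ^2\le T_L\|G\|^2. \tag{4}$$

*Case 1: the selected edges do not connect $W$ to $A$.* Choose a root in each connected component of the selected edges. Take $A$ or $B$ if present, otherwise $W$ if present, and otherwise any point. Since $N$ sums to zero on each component,
$$\mathcal E=\sum_xN(x)\big(z(x)-z(\operatorname{root}(x))\big).$$
Each $v_i$ with $i\ge1$ reaches its root along at most $2L$ selected rails and at most one other selected edge. The reciprocal weights on this path sum to at most $2\cdot10^6L/w$. By Cauchy–Schwarz,
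$$|z(v_i)-z(\operatorname{root}(v_i))|\le\sqrt{2\cdot10^6L\mathcal E/w}.$$
The term of $W$ vanishes unless the wrong edge is selected. In that case it is at most $\sqrt m\|G\|\sqrt{\mathcal E/a}$, and $m/a\le T_L$. With (4) we get $\mathcal E\le2000\sqrt{T_L\mathcal E}\,\|G\|$, which is the claim.

*Case 2: the selected edges connect $W$ to $A$.* We show that $Z>w/(1000L)$. The claim then follows from (F3) and (4), since $\mathcal E\le w/L\le10^6(L/w)Z^2$.

Suppose instead that $Z\le w/(1000L)$. Let $J_i$ be the current from $v_{i-1}$ to $v_i$, with $J_{2L+1}=0$. Let $I_i$ be the current from $v_i$ to $A$. Then
$$N(v_i)=J_{i+1}-J_i+I_i\qquad(1\le i\le 2L). \tag{5}$$

Let $v_e$ be the first point with a selected rung. The rails $1,\dots,e$ are selected. Since $r\le1/40$,
$$\sum_{i=1}^eJ_i=w\big(z(W)-z(v_e)\big)\ge w(1/20-r)\ge w/40 .$$
By (5), $|J_i-J_e|\le Z$ for $i\le e$. Hence
$$J:=J_e\ge\frac w{80L}-Z\ge\frac w{100L}\ge10Z. \tag{6}$$

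Let $k$ be the first index after $e$ with $J_k\le J/2$. Summing (5) gives
$$\sum_{e\le i<k}I_i\ge J/2-Z\ge0.4J .$$

For $e<i<k$ we have $J_i>J/2$, so $z$ falls by more than $J/(2w)$ along rail $i$. Also $z(v_e)\le z(A)+r$. Therefore at most $1+2wr/J$ of the points $v_e,\dots,v_{k-1}$ lie above $z(A)$. This number is at most $3wr/J$, because $J\le wr$.

Only those points have $I_i>0$, and each has $I_i\le br$. It follows that
$$0.4J^2\le3bwr^2\le1.2\cdot10^{-5}\,w^2/L^2 .$$
But (6) gives $0.4J^2\ge4\cdot10^{-5}\,w^2/L^2$, a contradiction. ∎

Now fix $\mu$ so that $(C_2+1)\mu<1/250$. By (F3), the steps that satisfy the hypotheses of Lemma 6 obey
$$\sum\eta_t\mathcal E_t\le C_2T_L\,\frac wL=C_2\mu m. \tag{7}$$

### B.3 Proof of Theorem 2

**(a)** Take the step, with $L=L_0$ and $a=10w/L$. If the constant threshold has $r<1$, every selected edge joins equal values and the model never moves. If $r\ge1$, every edge is selected. Lemma 4 and (F1) then give $z_t(W)\ge3/4-1/5>1/2$.

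In both cases the error is always at least $m$. The wrong pairs have mass $2a=O(\phi^2m)$, so we may take $m=c\min\{1,\alpha/\phi^2\}$.

**(b)** Take the ramp, with $L=L_0$ and $a=w/\sqrt L$. Then $a\ge w/(\mu L)$ and $2w/(aL)=2/\sqrt L$. Let $n\le\infty$ be the first time with $r_n<2/\sqrt L$.

Before time $n$ every rail is selected, since otherwise $H_t\ge wr_t^2\ge4w/L$, contrary to (F3). By Lemma 4,
$$z_t(W)\ge3/4-2/\sqrt L>0.71\qquad\text{for }t\le n .$$

Suppose that $W$ is ever classified correctly. The interval of Lemma 5 then lies after time $n$, so Lemma 6 applies throughout it. By (7), $m/250\le C_2\mu m$, which is false.

So the error is always at least $m$. The wrong pairs have mass $2a=O(\phi^{3/2}m)$, and we may take $m=c\min\{1,\alpha/\phi^{3/2}\}$.

**(c)** Use three points $A,W,B$ with masses $(1-m)/2$, $m$ and $(1-m)/2$, where $m=\min\{1/100,\alpha/(2\phi)\}$. Join $W$ to each of $A$ and $B$ with weight $\phi m$, and put the remaining mass on the diagonal. Let $z_0$ equal $0$, $1/2$ and $1$ at the three points.

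Put $A$ in class 1 and $B$ in class 2. Either label for $W$ gives a valid instance. Every classifier is wrong on $W$ in one of the two. ∎

### B.4 Proof of Theorem 3

Take $m=1/100$ throughout.

**(a)** Take the ramp, with $a=0$ and
$$L=\max\{6400,\ \lceil2\cdot10^6\phi n/\mu\rceil\}.$$
Then $n\le T_L$ and $L=O(1+\phi n)$. For small $c$, we have $L\le L_0$ and $r_n<2/\sqrt L$.

By (F3), the steps before time $n$ contribute at most $T_Lw/L=\mu m$ to $\sum\eta_t\mathcal E_t$. If $W$ were ever classified correctly, Lemma 5 and (7) would give $m/250\le(C_2+1)\mu m$. This is false.

**(b)** If $\rho_0<2$, the step with $a=0$ never moves. So assume $\rho_0\ge2$, and let $n=\lfloor c/\phi^2\rfloor$. By part (a), we may also assume $\rho_n>c/(1+\phi n)=\Omega(\phi)$. Since $\rho_t=\rho_0^{1-t/n}\rho_n^{t/n}$, there is an integer $n_1\le n$ with
$$n_1=\Omega\Big(\frac1{\phi^2\log(1/\phi)}\Big),\qquad\rho_t\ge1\quad\text{for }t\le n_1 .$$

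Take $L=L_0$, so that $n_1\le T_L$. Replace the wrong edge by an edge $AB$ of weight $3/n_1$. The wrong pairs then have mass $6/n_1\le\alpha$, provided $C$ is large.

Start from $z_0(A)=0.3$ and $z_0=1$ elsewhere. The mean of $z_0$ on class 1 is at most $0.37$, so Assumption 2 holds. Facts (F1) and (F2) still apply. All losses are at most $2\cdot0.7^2<1$, so every edge is selected up to time $n_1$.

During this period, one step changes $\sum_{i=0}^L(1-i/L)\pi(v_i)(1-z(v_i))$ by
$$\frac w{2L}\big(z(W)-z(v_L)\big)\le\frac wL .$$
The sum starts at zero and its terms are nonnegative. Hence $m(1-z_t(W))\le T_Lw/L=\mu m$ for $t\le n_1$.

While $z(A)<0.55$, the quantity $\pi(B)z(B)$ falls by at least $\frac12\cdot\frac3{n_1}\cdot0.2$ per step. It can fall by at most $1/5$ in total. So $z_t(A)\ge0.55$ for some $t<n_1$. At that time $z_t(W)\ge1-\mu$, and (F2) shows that $W$ is never classified correctly. ∎
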